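\documentclass[11pt, a4paper]{article}

\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{natbib}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bs}{\boldsymbol}
\newcommand{\Om}{\bs{\Omega}}
\newcommand{\Sig}{\bs{\Sigma}}
\newcommand{\Del}{\bs{\Delta}}
\newcommand{\bS}{\bs{S}}
\newcommand{\bU}{\bs{U}}
\newcommand{\bL}{\bs{L}}
\newcommand{\bu}{\bs{u}}
\newcommand{\bv}{\bs{v}}
\newcommand{\bw}{\bs{w}}
\newcommand{\bh}{\bs{h}}
\newcommand{\bx}{\bs{x}}
\newcommand{\by}{\bs{y}}
\newcommand{\bz}{\bs{z}}
\newcommand{\one}{\bs{1}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\PG}{\mathcal{P}_G}
\newcommand{\GK}{\mathcal{G}_K}
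\newcommand{\W}{\mathcal{W}}

\title{\textbf{Exact Sample-Size Thresholds and an All-or-Nothing Law for DAG Likelihoods under Scale-Mixture Errors in the Proportional Regime}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gaussian directed acyclic graph (DAG) model is often made robust by giving each observation a latent scale. We ask how many observations the resulting likelihood needs. The Gaussian answer is the largest in-degree plus one. For Student-$t$, slash and Laplace errors we give a necessary and sufficient condition for a bounded likelihood, valid for every DAG and all nonzero observations. For $t_\nu$ errors and $p$-variate data in general position it reads $n\ge\max_m m(p+\nu)/(N_m+\nu)$, where $N_m$ counts the nodes with fewer than $m$ parents and $m$ runs up to the largest in-degree. A Markov chain therefore needs $(p+\nu)/(1+\nu)$ observations instead of two. For bounded in-degree and $p/n\to c$, we prove that the transition is all or nothing. From the first sample size at which the $t$ likelihood is bounded, its global maximiser is unique with high probability, and every edge coefficient is within $o(n^{-1/2})$ of the Gaussian fit of an oracle who knows the scales. Penalised-likelihood structure learning with at most $K$ parents per node has a sharp transition at $c=1+\nu/K$. Integrating out the Cholesky parameters removes the transition.
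\end{abstract}

% ============================================================
\section{Introduction}\label{sec:intro}

Sparse directed acyclic graph (DAG) models suit wide data because they break one large covariance problem into many small regressions. This is what allows a regulatory network on thousands of genes to be fitted to a few hundred samples \citep{friedman2004}. Under Gaussian errors the likelihood has a maximum as soon as the sample size $n$ exceeds the largest number of parents of a node, whatever the dimension $p$ \citep{lauritzen1996}.

Such data also have heavy tails. The robust DAG-Cholesky horseshoe (R-DACH) model of \citet{nazari2026} responds by attaching one latent scale to each observation, which produces Student-$t$, slash or Laplace errors. It is intended for the proportional regime $p/n\to c$, with any $c\in(0,\infty)$. However, the latent scale is shared by all $p$ regressions and ties them together again. This raises a question that precedes any choice of prior. \emph{For which graphs and which $c$ does the scale-mixture likelihood have a maximum, and can that maximum be trusted when it exists?}

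The chain $1\to2\to\cdots\to p$ with $t_\nu$ errors shows what can go wrong. Make all $p-1$ regressions pass exactly through the first observation, and give each of them error variance $1/T$. The determinant multiplies the likelihood by $T^{n(p-1)/2}$. Each of the other $n-1$ observations is written off as an outlier, at a cost of order $T^{-(p+\nu)/2}$. The product diverges with $T$ when $p+\nu>n(1+\nu)$. Thus the sparsest connected model already needs a sample size linear in $p$.

\subsection{Related studies}

The least sample size at which a Gaussian graphical likelihood is almost surely bounded is called the maximum likelihood threshold. For undirected graphs it has been studied by \citet{buhl1993}, \citet{uhler2012}, \citet{gross2018} and \citet{bernstein2024}. \citet{drton2019} determine it for all path diagrams, and \citet{amendola2021} connect it with invariant theory. For trees and for DAGs of bounded in-degree, these thresholds do not grow with $p$.

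For an unrestricted scatter matrix, existence of the $t$ estimator is governed by the subspace condition of \citet{kent1991}; see \citet{dumbgen2015} for a survey and \citet{ayadi2026} for the matrix-variate case. The closest precedent for our example is due to \citet{fernandez1999}. They show that exactly fitted observations make the likelihood of a multivariate $t$ regression unbounded for small $\nu$.

Graphical $t$ models are fitted by a penalised EM algorithm in \citet{finegold2011}, without a guarantee of reaching a global maximum. \citet{vogel2014} develop the fixed-dimension asymptotics of graphical $M$-estimators and leave existence and uniqueness open. They remark that, for a decomposable graph, a sample as large as the largest clique suffices to compute the estimator, and they expect the Gaussian existence results to carry over. Recent heavy-tailed DAG methods include the robust BGe score of \citet{grzegorczyk2026} and the node-specific disturbances of \citet{francis2026}.

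In the proportional regime, the weights of unrestricted $M$-estimators are known to track the latent scales when $n>p$ \citep{couillet2015,zhang2016}. For $p>n$, the available analyses concern regularised estimators \citep{goes2020} or spatial signs \citep{feng2026}. The Gaussian benchmark for penalised DAG likelihoods is \citet{vandegeer2013}.

\subsection{The gap and our contributions}

To our knowledge, three questions remain open.
\begin{itemize}
\item[(G1)] What is the maximum likelihood threshold of a scale-mixture DAG model?
\item[(G2)] Is the global maximiser of this non-convex likelihood accurate when $p>n$, and in particular close to the threshold?
\item[(G3)] For which $c$ can the likelihood be used to compare graphs?
\end{itemize}
Our answers are as follows.
\begin{enumerate}
\item We give an exact criterion for boundedness (Theorem~\ref{thm:exist}) and a formula for the threshold in terms of the in-degrees (Corollary~\ref{cor:threshold}). The criterion contains both the Gaussian DAG condition and the Kent--Tyler condition. It shows that the Gaussian existence theory does not carry over to maximisers of the $t$ likelihood, even for trees.

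\item We prove that there is no intermediate phase (Theorem~\ref{thm:aon}). At every sample size from the threshold upwards, the global maximiser is first-order equivalent to an oracle who knows the scales. The observations need not have a finite mean.

\item We locate the transition for structure learning with at most $K$ parents at exactly $n=K(p+\nu)/(K+\nu)$ (Theorem~\ref{thm:select}). Below it, the set of best-scoring graphs does not depend on the data. From it upwards, the selected graph is the Gaussian selection for a matrix within $o(n^{-1/2})$ of the oracle sample covariance.

\item We show that integrating out the Cholesky parameters gives the same accuracy for every $c$ (Theorem~\ref{thm:reml}).
\end{enumerate}
We take the model from \citet{nazari2026}, but use none of their theorems.

\subsection{Organization}

Section~\ref{sec:model} contains the model and the finite-sample results. Section~\ref{sec:theory} proves the asymptotic theorems after six supporting lemmas. Section~\ref{sec:num} evaluates the thresholds in examples, and Section~\ref{sec:disc} discusses their scope.

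% ============================================================
\section{The Scale-Mixture DAG Likelihood}\label{sec:model}

Let $\by_1,\ldots,\by_n\in\mathbb{R}^p$ be the rows of a data matrix $\bs Y$, and write $[n]=\{1,\ldots,n\}$. In a DAG $G$ on $[p]$, node $j$ has parent set $\pa(j)$ and in-degree $k_j=|\pa(j)|$. Let $k_G=\max_jk_j$, and let $|G|$ be the number of edges. The model $\PG$ consists of the matrices
\[
\Om=\bL^\top\bs D^{-1}\bL,\qquad \bs D=\mathrm{diag}(d_1,\ldots,d_p),\quad d_j>0,
\]
where $L_{jj}=1$ and $L_{jk}=0$ for $k\notin\pa(j)\cup\{j\}$. If $\by_i\mid\omega_i\sim\mathcal N_p(\bs0,(\omega_i\Om)^{-1})$ and $\omega_i\sim\pi_\omega$, the log-likelihood is
\begin{equation}\label{eq:lik}
\ell(\Om)=\frac n2\log\det\Om+\sum_{i=1}^n\log g(q_i),\qquad q_i=\by_i^\top\Om\by_i=\sum_{j=1}^p\frac{(\bL\by_i)_j^2}{d_j},
\end{equation}
where $g(q)\propto\int\omega^{p/2}e^{-\omega q/2}\,\pi_\omega(d\omega)$.

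For $0\le a<p$ and $0<\nu\le\infty$, we say that $g$ has \emph{type} $(a,\nu)$ if
\[
g(q)\asymp q^{-a/2}\quad(q\to0),\qquad g(q)\asymp q^{-(p+\nu)/2}\quad(q\to\infty).
\]
The value $\nu=\infty$ stands for decay faster than every power. The $t_\nu$ law and the slash law with $\omega\sim\mathrm{Beta}(\nu/2,1)$ have type $(0,\nu)$. The Laplace law, for which $1/\omega$ is exponential, has type $(p-2,\infty)$ when $p\ge3$. The Gaussian law has type $(0,\infty)$.

\subsection{Existence: the exact threshold}

Call node $j$ \emph{unfitted on} $I\subseteq[n]$ if the vector $(y_{ij})_{i\in I}$ is not a linear combination of the vectors $(y_{ik})_{i\in I}$, $k\in\pa(j)$. Such a node is also unfitted on every larger set. Let $N(I)$ be the number of nodes unfitted on $I$, so that $N(\emptyset)=0$.

\begin{theorem}\label{thm:exist}
Let $g$ have type $(a,\nu)$, let $G$ be any DAG, and let all $\by_i$ be nonzero. Then $\ell$ is bounded above on $\PG$ if and only if, for every nonempty $I\subseteq[n]$,
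\begin{equation}\label{eq:crit}
\frac{|I|}{n}\le\frac{N(I)+\nu}{p+\nu}\qquad\text{and}\qquad a|I|\le nN(I).
\end{equation}
When $\nu=\infty$, the first family of inequalities is replaced by the single condition $N([n])=p$.

The supremum is attained if, in addition, the first inequality is strict for $I\ne[n]$ (or $\nu=\infty$) and the second is always strict (or $a=0$).
\end{theorem}

\begin{proof}
Constants in this proof may depend on $\bs Y$, $G$ and $g$.

\emph{(i) Sufficiency.} First let $\nu<\infty$. Put $t_i=\log q_i$ and $I_u=\{i:t_i\le u\}$. The type of $g$ gives
\[
2\log g(q_i)\le C-(p+\nu)t_i^++at_i^-,
\]
where $t^+$ and $t^-$ are the positive and negative parts of $t$.

If $j$ is unfitted on $I$, then $\sum_{i\in I}(\bL\by_i)_j^2\ge1/C$ for every admissible $\bL$. Hence $d_j^{-1}\le C\max_{i\in I}q_i$. Condition \eqref{eq:crit} at $I=[n]$ forces $N([n])=p$, so for each $j$ there is a least $u_j$ such that $j$ is unfitted on $I_{u_j}$. Then $-\log d_j\le u_j+C$ and $N(I_u)=\#\{j:u_j\le u\}$. It follows that
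\[
\log\det\Om\le C+\sum_ju_j=C+\int_0^\infty\{p-N(I_u)\}\,du-\int_{-\infty}^0N(I_u)\,du .
\]
Similarly, $\sum_it_i^+=\int_0^\infty(n-|I_u|)\,du$ and $\sum_it_i^-=\int_{-\infty}^0|I_u|\,du$. Therefore
\begin{equation}\label{eq:layer}
2\ell(\Om)\le C-\int_0^\infty\big\{nN(I_u)+n\nu-(p+\nu)|I_u|\big\}\,du-\int_{-\infty}^0\big\{nN(I_u)-a|I_u|\big\}\,du .
\end{equation}
Both integrands are nonnegative by \eqref{eq:crit}. If $\nu=\infty$, the same upper bound holds with $np$ in place of $\nu$. The first integrand is then positive for $I_u\ne[n]$ and zero for $I_u=[n]$.

\emph{(ii) Attainment.} Work on a set where $\ell$ is bounded below. Under the strict inequalities, the first integrand in \eqref{eq:layer} is bounded away from zero for $0\le u<\max_it_i$. Thus all $q_i$, and hence all $d_j^{-1}$, are bounded above. If $a>0$, the second integral likewise bounds the $q_i$ away from zero.

In either case the $g(q_i)$ are bounded above, so $\det\Om\ge1/C$. Hence $1/C\le d_j\le C$ for all $j$, and the residuals $(\bL\by_i)_j$ are bounded. Since $\bL$ enters \eqref{eq:lik} only through these residuals, it can be chosen in a bounded set. (It is automatically bounded when the parent columns of each node are linearly independent.) Compactness gives a maximiser.

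\emph{(iii) Necessity.} Fix $I$, and let $V$ be the set of the $p-N(I)$ nodes that are not unfitted on $I$. Fix $\bL$ with $(\bL\by_i)_j=0$ for all $i\in I$ and $j\in V$. Let $T\to\infty$.

Take $d_j=1/T$ on $V$ and $d_j=1$ elsewhere. Then $q_i$ is a positive constant for $i\in I$, and $q_i\le CT$ for the other rows. Hence
\[
2\ell\ge\big\{n(p-N(I))-(p+\nu)(n-|I|)\big\}\log T-C,
\]
which diverges if the first inequality fails. For $I=[n]$ the second term in braces is absent, and the argument also covers $\nu=\infty$.

Now take $d_j=1$ on $V$ and $d_j=T$ elsewhere. Then $q_i\asymp1/T$ for $i\in I$, and $q_i\le C$ for the other rows. Hence $2\ell\ge\{a|I|-nN(I)\}\log T-C$, which diverges if the second inequality fails.
\end{proof}

For a complete DAG, $N(I)$ is the rank of the rows in $I$, and the strict form of the first inequality is the condition of \citet{kent1991}. For Gaussian errors only $N([n])=p$ remains.

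We say that $\bs Y$ is in \emph{general position} if all its square submatrices are nonsingular. This holds almost surely for data with a density. Define
\begin{equation}\label{eq:nstar}
N_m=\#\{j:k_j<m\},\qquad n^*(G)=\max_{1\le m\le k_G}\ m\,\max\Big\{\frac{p+\nu}{N_m+\nu},\ \frac{a}{N_m}\Big\}.
\end{equation}
The first ratio is read as $1$ if $\nu=\infty$, and $n^*(G)=0$ if $G$ has no edges.

\begin{corollary}\label{cor:threshold}
For data in general position, $\ell$ is bounded above on $\PG$ if and only if $n>k_G$ and $n\ge n^*(G)$. For finite $\nu$ the second condition implies the first. The supremum is attained if $n>n^*(G)$.
\end{corollary}

\begin{proof}
Node $j$ is unfitted on $I$ exactly when $|I|>k_j$, so $N(I)=N_{|I|}$. The condition $N([n])=p$ becomes $n>k_G$. For $|I|>k_G$ we have $N(I)=p$, and \eqref{eq:crit} holds with the strictness required for attainment. The sets with $|I|\le k_G$ give \eqref{eq:nstar}. Finally, if $k_G\ge1$ and $\nu<\infty$, then $N_{k_G}<p$ gives $n^*(G)>k_G$.
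\end{proof}

\begin{remark}
A decomposable undirected model is a DAG model, so \eqref{eq:nstar} gives its threshold too. Every connected undirected graph contains a spanning tree, which can be oriented so that $N_1=1$. Its $t_\nu$ likelihood is therefore unbounded when $n<(p+\nu)/(1+\nu)$, however small its cliques are. Treating $\nu$ or a location vector as unknown can only increase the supremum. Moreover, $\bL$ is fixed along the divergent paths above, so no finite penalty on $\bL$ alone restores boundedness.
\end{remark}

\citet{nazari2026} model batch effects by multiplying some rows of $\bs Y$ by a large factor. The same argument tells us how many such rows the maximiser tolerates.

\begin{corollary}\label{cor:break}
Consider the $t_\nu$ likelihood, with data in general position and $n>n^*(G)$. Multiply a fixed set $O$ of rows by factors $T_i\ge1$. If $m(p+\nu)<nN_m$ for all $1\le m\le|O|$, the maximisers stay in one compact subset of $\PG$ as the factors vary. If $m(p+\nu)>nN_m$ for some $m\le|O|$, they do not.
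\end{corollary}

\begin{proof}
Put $T_i=1$ outside $O$. Up to a constant, the new log-likelihood is
\[
\ell_T(\Om)=\frac n2\log\det\Om-\frac{p+\nu}2\sum_i\log(\nu T_i^{-2}+q_i).
\]
It increases from $\ell_1$ to a continuous limit $\ell_\infty$ as the factors in $O$ go from $1$ to $\infty$. The proof of Theorem~\ref{thm:exist} applies to $\ell_\infty$, with $(p+\nu)|I\cap O|$ in place of $a|I|$.

In the first case, $\{\ell_\infty\ge\ell_1(\bs I_p)\}$ is therefore compact, and it contains all the maximisers. In the second case, $\sup\ell_T\to\sup\ell_\infty=\infty$. Hence $\ell_\infty$ diverges along the maximisers, which must leave every compact set.
\end{proof}

\subsection{Profile and restricted criteria}\label{sec:profile}

From now on $\ell$ is the $t_\nu$ log-likelihood, $n>k_G$, and the data are in general position. For a symmetric matrix $\bS$, write $S_{j|P}=S_{jj}-\bS_{jP}\bS_{PP}^{-1}\bS_{Pj}$, and put
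\[
\Psi_G(\bS)=\sum_j\log S_{j|\pa(j)} .
\]
With $P=\pa(j)$, let $\bu_j\in\mathbb R^p$ have entries $(1,-\bS_{jP}\bS_{PP}^{-1})/S_{j|P}^{1/2}$ in positions $(j,P)$ and zeros elsewhere. Let $\bU_G(\bS)$ have rows $\bu_j^\top$, and put $\Om_G(\bS)=\bU_G(\bS)^\top\bU_G(\bS)$.

This is the usual Gaussian fit. When the blocks of $\bS$ on the sets $\pa(j)\cup\{j\}$ are positive definite, $\Om_G(\bS)$ is the unique minimiser of $\tr(\bS\Om)-\log\det\Om$ over $\PG$. The minimum is $p+\Psi_G(\bS)$, and the gradient of $\Psi_G$ is $\Om_G$.

For $\bv\in(0,\infty)^n$ with mean $\bar v$, let $\bS_Y(\bv)=n^{-1}\sum_iv_i\by_i\by_i^\top$ and
\[
f(\Om,\bv)=-\log\det\Om+\frac1n\sum_i\big\{v_i(\nu+q_i)-(p+\nu)\log v_i\big\}.
\]
This is strictly convex in $\bv$. Its minimum over $\bv$ is attained at $v_i=(p+\nu)/(\nu+q_i)$ and equals $-2\ell(\Om)/n$ plus a constant. Minimising instead over $\Om$, and then over a common multiple of the $v_i$, gives up to a constant the scale-invariant \emph{profile criterion}
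\begin{equation}\label{eq:J}
J_G(\bv)=\Psi_G(\bS_Y(\bv))+\nu\log\bar v-\frac{p+\nu}n\sum_i\log v_i .
\end{equation}
Neither constant depends on $G$. The maximisers of $\ell$ are thus exactly the matrices $\bar v\,\Om_G(\bS_Y(\bv))$ with $\bv$ a minimiser of $J_G$. A local minimiser of $J_G$ gives a local maximiser of $\ell$ in the same way, since the optimal $\bv$ depends continuously on $\Om$.

Alternatively, one can integrate over $(\bL,\bs D)$, as in restricted maximum likelihood \citep{patterson1971}. Use the measure $d\bL\prod_jd_j^{-1}\,dd_j$ and $\mathrm{Gamma}(\nu/2,\nu/2)$ scales $v_i$. With $\bS=\bS_Y(\bv)$, the marginal posterior density of $(\log v_i)_i$ is proportional to
\[
\prod_iv_i^{(p+\nu)/2}e^{-\nu v_i/2}\ \prod_j(\det\bS_{\pa(j)\pa(j)})^{-1/2}\,S_{j|\pa(j)}^{-(n-k_j)/2}.
\]
Its modes are, up to scale, the minimisers of the \emph{restricted criterion}
\begin{equation}\label{eq:reml}
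J_G^\circ(\bv)=J_G(\bv)+E_G(\bS_Y(\bv)),\qquad E_G(\bS)=\frac1n\sum_j\big\{\log\det\bS_{\pa(j)\pa(j)}-k_j\log S_{j|\pa(j)}\big\}.
\end{equation}
The \emph{restricted estimator} is $\bar v\,\Om_G(\bS_Y(\bv))$ at a minimiser of $J_G^\circ$.

% ============================================================
\section{Asymptotic Results}\label{sec:theory}

At the threshold the likelihood is almost flat along directions that lead to degenerate models. Boundedness alone therefore says nothing about where the maximum lies. We locate it by truncating the weights at a slowly growing level. The inequalities \eqref{eq:crit} control the part above that level, and concentration controls the part below it.

\subsection{Assumptions and notation}

Let $\GK$ be the set of all DAGs on $[p]$ with $k_G\le K$. Out-degrees are unrestricted, so hubs are allowed.
\begin{itemize}
\item[\textbf{(A1)}] $p/n\to c\in(0,\infty)$, while $\nu\in(0,\infty)$ and $K\ge1$ are fixed.
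\item[\textbf{(A2)}] $\by_i=\omega_i^{-1/2}\bz_i$, where the $\bz_i$ are independent $\mathcal N_p(\bs0,\Sig_0)$. The matrix $\Om_0=\Sig_0^{-1}$ has eigenvalues in $[1/\kappa,\kappa]$ for a fixed $\kappa$. It lies in $\mathcal P_{G_0}$ for some $G_0\in\GK$, with Cholesky factor $\bL_0$.
\item[\textbf{(A3)}] The shares $\theta_i=\omega_i/\sum_l\omega_l$ satisfy $\max_i\theta_i\to0$ in probability, and $\Pr(\min_i\theta_i\ge n^{-A})\to1$ for some fixed $A$.
\end{itemize}
The true scales need not be Gamma distributed. Assumption (A3) holds whenever they are i.i.d.\ with $\mathbb E\,\omega<\infty$ and $\mathbb E\,\omega^{-\delta}<\infty$ for some $\delta>0$. This includes multivariate Cauchy data. The assumption is preserved when rows are multiplied by factors in a fixed compact subset of $(0,\infty)$.

For $\bw\in\mathbb R^n$ let $\bS(\bw)=n^{-1}\sum_iw_i\bz_i\bz_i^\top$. In this section $\bS$ denotes $\bS(\one)$. An oracle who knew the scales would use $\Om_G(\bS)$. The misfit of a graph is measured by
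\[
r_G=\|\Om_G(\Sig_0)-\Om_0\|_F,
\]
which is zero whenever $\Om_0\in\PG$. Let $\bar\omega$ be the mean of the $\omega_i$. The substitution $v_i=w_i\omega_i$ gives $\bar v=\bar\omega\,\bs\theta^\top\bw$. Up to a constant free of $G$, it turns \eqref{eq:J} and \eqref{eq:reml} into
\[
F_G(\bw)=\Psi_G(\bS(\bw))+\nu\log\bs\theta^\top\bw-\frac{p+\nu}n\sum_i\log w_i,\qquad F_G^\circ(\bw)=F_G(\bw)+E_G(\bS(\bw)).
\]
We also set
\begin{gather*}
M=\log^2n,\qquad\epsilon_n=\sqrt{(\log n)/n},\qquad\eta_n=n^{-2/9},\qquad s_n=2(K+1)^2p,\\
\W=\Big\{\bw\in(0,M]^n:\sum_iw_i=n\Big\},\qquad\W_0=\big\{\bw\in\W:\|\bw-\one\|_2\le\sqrt{\log n}\big\}.
\end{gather*}
Note that $\eta_n$ eventually exceeds $n^{-1/4}$ times any power of $\log n$. Also, if $G\in\GK$ and $\Om\in\PG$, then $\Om-\Om_0$ has at most $s_n$ nonzero entries.

Let $\phi(x)=x-1-\log x$ and $\Phi(\bw)=\sum_i\phi(w_i)$. We shall use the elementary bound
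\begin{equation}\label{eq:phi}
\phi(x)\ge\frac{(x-1)^2}{2\max(1,x)} .
\end{equation}
Finally, $\zeta_i=(\bz_i^\top\Om_0\bz_i-p)/n$, and $\Pi$ is the orthogonal projection of $\mathbb R^n$ onto $\one^\perp$. For matrices, $\|\cdot\|_{\max}$ and $\|\cdot\|_1$ are entrywise norms and $\langle\cdot,\cdot\rangle$ is the trace inner product. Constants $C$ depend only on $(c,\nu,K,\kappa,A)$ unless stated otherwise, and $n$ is taken large.

The first two lemmas contain all the probability that is needed. Part (iii) of the first uses the small-ball method \citep{koltchinskii2015}.

\begin{lemma}\label{lem:events}
Under (A1)--(A2), the following hold with probability tending to one.
\begin{itemize}
\item[(i)] $\max_{i,j}z_{ij}^2\le C\log n$, $\|\bS-\Sig_0\|_{\max}\le C\epsilon_n$, $\|\bs\zeta\|_\infty\le C\epsilon_n$ and $\|\bs\zeta\|_2\le C$. Moreover, $\|\bS(\bh)\|_{\max}\le Cn^{-1/2}\|\bh\|_2$ for all $\bh\in\mathbb R^n$, and $\|\bS(\Pi\bs\zeta)\|_{\max}\le n^{-2/3}$.
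\item[(ii)] Every square submatrix of $(z_{ij})$ of order at most $K+1$ has smallest singular value at least $n^{-B}$, where $B=2K+3$.
\item[(iii)] For every $\bw\in\W$, every principal submatrix of $\bS(\bw)$ of order at most $K+1$ has its eigenvalues in $[1/(CM^2),\,CM]$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The first three bounds follow from Gaussian and chi-square tails and a union bound. The variable $\|\bs\zeta\|_2^2$ has mean $2p/n$ and variance $O(1/n)$. Markov's inequality for the fourth central moment gives $\Pr(\sum_iz_{ij}^4>Cn)=O(n^{-2})$. A union bound over $j$ and the Cauchy--Schwarz inequality then bound $\bS(\bh)$.

For the last claim, write
\[
\bS(\Pi\bs\zeta)_{jk}=\frac1n\sum_i\zeta_i(z_{ij}z_{ik}-\Sigma_{0,jk})-\bar\zeta\,(\bS-\Sig_0)_{jk}.
\]
The second term is $O(\epsilon_n^2)$. The summands in the first are i.i.d., with mean $2\Sigma_{0,jk}/n$ and $L^8$ norm $O(n^{-1/2})$. By the Marcinkiewicz--Zygmund inequality, their average has $L^8$ norm $O(1/n)$. Its maximum over the $p^2$ entries is therefore $O_P(n^{-3/4})$.

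(ii) Given the other columns of the submatrix, the distance of one column from their span is distributed as $\sigma|\mathcal N(0,1)|$, with $\sigma^2\ge1/\kappa$. The smallest singular value is at least the least such distance divided by $\sqrt{K+1}$. It is thus below $n^{-B}$ with probability $O(n^{-B})$. There are $O(n^{2K+2})$ submatrices.

(iii) The upper bound follows from $\bS(\bw)\preceq M\bS$. For the lower bound, fix a set of at most $K+1$ coordinates. For unit vectors $\bu$ supported on it, consider the slabs $\{\bz:|\bu^\top\bz|\le1/(4\sqrt\kappa M)\}$. Each has probability at most $1/(4M)$, and their VC dimension $V$ is bounded in terms of $K$.

By the Vapnik--Chervonenkis inequality \citep[Theorem 12.5]{devroye1996}, the largest difference between empirical and true probabilities exceeds $t$ with probability at most $8(n+1)^Ve^{-nt^2/32}$. Take $t=1/(4M)$ and a union bound over the coordinate sets. Then every slab contains at most $n/(2M)$ observations, which carry total weight at most $n/2$. The remaining observations give $\bu^\top\bS(\bw)\bu\ge1/(32\kappa M^2)$.
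\end{proof}

The next lemma shows that reweighting the observations interacts only weakly with sparse changes of the precision matrix.

\begin{lemma}\label{lem:bilinear}
Under (A1)--(A2), with probability tending to one,
\[
|\langle\bS(\bh),\Del\rangle|\le Cn^{-1/4}(\log n)\,\|\bh\|_2\|\Del\|_F
\]
for all $\bh\perp\one$ and all $p\times p$ matrices $\Del$ with at most $s_n$ nonzero entries.
\end{lemma}

\begin{proof}
Put $\mathcal B(\bh,\Del)=\sum_ih_i\langle\bz_i\bz_i^\top-\Sig_0,\Del\rangle$. For $\bh\perp\one$ this equals $n\langle\bS(\bh),\Del\rangle$. It suffices to show that $|\mathcal B|\le Cn^{3/4}\log n$ when $\|\bh\|_2\le1$ and $\|\Del\|_F\le1$. Lemma~\ref{lem:events}(i) gives
\begin{equation}\label{eq:l1}
|\mathcal B(\bh,\Del)|\le C(\log n)\|\bh\|_1\|\Del\|_1 .
\end{equation}
The entries of $\bh$ that exceed $n^{-1/4}$ in absolute value have $\ell_1$ norm at most $n^{1/4}$, and $\|\Del\|_1\le\sqrt{s_n}$. By \eqref{eq:l1}, their contribution is of the required size. We may therefore assume that $\|\bh\|_\infty\le n^{-1/4}$.

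Round all entries of $\bh$ and $\Del$ towards zero to multiples of $n^{-3}$. By \eqref{eq:l1}, this changes $\mathcal B$ by $o(1)$. At most $e^{Cn\log n}$ rounded pairs occur. For a fixed pair, $\mathcal B=\bx^\top\bs A\bx-\tr\bs A$, where $\bx$ is standard Gaussian and
\[
\bs A=\mathrm{diag}(\bh)\otimes\Sig_0^{1/2}\Del\Sig_0^{1/2},\qquad\|\bs A\|_F\le\kappa,\qquad\|\bs A\|_\op\le\kappa n^{-1/4}.
\]
The Hanson--Wright inequality \citep{rudelson2013} states that, for a universal $c_0>0$,
\[
\Pr(|\mathcal B|>t)\le2\exp\{-c_0\min(t^2/\|\bs A\|_F^2,\ t/\|\bs A\|_\op)\}.
\]
Take $t$ to be a large multiple of $n^{3/4}\log n$ and apply a union bound.
\end{proof}

From here on we work on the event where Lemmas~\ref{lem:events} and~\ref{lem:bilinear} hold, the data are in general position, $\min_i\theta_i\ge n^{-A}$, and $\max_i\theta_i$ is below a suitable deterministic null sequence. Its probability tends to one, and on it $\|\bs\theta\|_2^2\le\|\bs\theta\|_\infty\to0$. All remaining arguments are deterministic and uniform in $G\in\GK$.

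\begin{lemma}\label{lem:chol}
We have $\|\bU_G(\Sig_0)\|_\op\le C$. For $\bw\in\W_0$,
\[
\|\bU_G(\bS(\bw))\|_\op\le C\sqrt{\log n},\qquad\|\Om_G(\bS(\bw))-\Om_0\|_F\le r_G+C\log n .
\]
\end{lemma}

\begin{proof}
Let $\bU=\bU_G(\Sig_0)$, and let $\bs Q$ have entries $\Sigma_{0,jk}^2$. The row sums of $\bs Q$ are at most $\kappa^2$. Fix $k\in P=\pa(j)$. By Cramer's rule and (A2),
\[
|U_{jk}|\le C\sum_\psi\prod_{l\in P}|\Sigma_{0,l\psi(l)}|,
\]
where $\psi$ ranges over the bijections from $P$ to $(P\setminus\{k\})\cup\{j\}$. Since $k$ is not in the range of $\psi$, the sequence $k,\psi(k),\psi(\psi(k)),\ldots$ reaches $j$ in at most $K$ steps. Keeping the factors along this path, and bounding the others by $\kappa$, gives
\[
U_{jk}^2\le C\sum_{m=1}^K(\bs Q^m)_{kj}.
\]
Summing over $j$, and using $U_{kk}^2\le\kappa$, shows that the columns of $\bU$ have bounded Euclidean norm. Each row has at most $K+1$ nonzero entries, so
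\[
\|\bU\bx\|_2^2\le(K+1)\sum_{j,k}U_{jk}^2x_k^2\le C\|\bx\|_2^2 .
\]

For $\bw\in\W_0$, Lemma~\ref{lem:events}(i) gives $\|\bS(\bw)-\Sig_0\|_{\max}\le C\epsilon_n$. Each row of $\bU_G$ is a smooth function of a well-conditioned block of bounded order. Hence $\|\bU_G(\bS(\bw))-\bU\|_F\le C\sqrt p\,\epsilon_n\le C\sqrt{\log n}$. Both claims follow, the second from
\begin{equation}\label{eq:square}
\|\bs V^\top\bs V-\bU^\top\bU\|_F\le(\|\bs V\|_\op+\|\bU\|_\op)\|\bs V-\bU\|_F
\end{equation}
with $\bs V=\bU_G(\bS(\bw))$.
\end{proof}

\begin{lemma}\label{lem:expand}
Let $\bw^0\in\W_0$, $\bw\in\W$ and $\bh=\bw-\bw^0$. Then
\[
\Psi_G(\bS(\bw))\ge\Psi_G(\bS(\bw^0))+\langle\bS(\bh),\Om_G(\bS(\bw^0))\rangle-\eta_n^2\|\bh\|_2^2 .
\]
If also $\bw\in\W_0$, then $\|\Om_G(\bS(\bw))-\Om_G(\bS(\bw^0))\|_F\le\eta_n\|\bh\|_2$.
\end{lemma}

\begin{proof}
Let $\bU=\bU_G(\bS(\bw^0))$, with rows $\bu_j^\top$. Let $\bs\gamma_j$ be the vector $\bS(\bh)\bu_j$ with its entries outside $\pa(j)\cup\{j\}$ set to zero, and let $\bs\Gamma$ have rows $\bs\gamma_j^\top$. Then $\|\bs\Gamma\|_F^2=\langle\bS(\bh),\bs\Gamma^\top\bU\rangle$, and $\bs\Gamma^\top\bU$ has at most $s_n$ nonzero entries. Lemmas~\ref{lem:bilinear} and~\ref{lem:chol} yield
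\begin{equation}\label{eq:Gamma}
\|\bs\Gamma\|_F\le Cn^{-1/4}(\log n)^{3/2}\|\bh\|_2 .
\end{equation}

Fix $j$ and put $P=\pa(j)$. We have $\bu_j^\top\bS(\bw^0)\bu_j=1$ and $(\bS(\bw^0)\bu_j)_P=\bs0$. Minimising over vectors $\bx$ supported on $P$,
\[
\rho_j:=\frac{S(\bw)_{j|P}}{S(\bw^0)_{j|P}}=\min_{\bx}\,(\bu_j+\bx)^\top\bS(\bw)(\bu_j+\bx)=1+\bu_j^\top\bs\gamma_j-\bs\gamma_{jP}^\top\bS(\bw)_{PP}^{-1}\bs\gamma_{jP}.
\]
Here $\|\bu_j\|_2\le C$. Lemma~\ref{lem:events}(iii) gives $\|\bs\gamma_j\|_2\le CM$, $\|\bS(\bw)_{PP}^{-1}\|_\op\le CM^2$ and $\rho_j\ge1/(CM^2)$. Thus $|\rho_j-1|\le CM^3\|\bs\gamma_j\|_2$. Since $\log\rho\ge(\rho-1)-(\rho-1)^2/\rho$,
\[
\log\rho_j\ge\bu_j^\top\bS(\bh)\bu_j-CM^8\|\bs\gamma_j\|_2^2 .
\]
Summing over $j$ and using \eqref{eq:Gamma} proves the first claim.

The minimiser $\bx_j$ has norm at most $CM^2\|\bs\gamma_j\|_2$. Row $j$ of $\bU_G(\bS(\bw))$ is $(\bu_j+\bx_j)^\top/\sqrt{\rho_j}$, which is within $CM^4\|\bs\gamma_j\|_2$ of $\bu_j^\top$. The second claim now follows from \eqref{eq:Gamma}, \eqref{eq:square} and Lemma~\ref{lem:chol}.
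\end{proof}

\begin{lemma}\label{lem:bulk}
For all $\bw\in\W$,
\[
F_G(\bw)-F_G(\one)\ge\frac c2\,\Phi(\bw)-C\big(1+n^{-2/5}r_G^2\big).
\]
The same inequality holds for $F_G^\circ$.
\end{lemma}

\begin{proof}
Let $\bh=\bw-\one$ and $\Phi=\Phi(\bw)$. Since $\bh\perp\one$, we have $-\sum_i\log w_i=\Phi$ and $\langle\bS(\bh),\Om_0\rangle=\bs\zeta^\top\bh$. Jensen's inequality gives
\[
\log\bs\theta^\top\bw\ge\sum_i\theta_i\log w_i\ge\bs\theta^\top\bh-\|\bs\theta\|_\infty\Phi .
\]
Apply Lemma~\ref{lem:expand} at $\bw^0=\one$, and bound $\langle\bS(\bh),\Om_G(\bS)-\Om_0\rangle$ by Lemmas~\ref{lem:bilinear} and~\ref{lem:chol}. With $\bs\xi=\bs\zeta+\nu\bs\theta$, this gives
\begin{equation}\label{eq:bulk}
F_G(\bw)-F_G(\one)\ge\{c-o(1)\}\Phi+\bs\xi^\top\bh-\eta_n(r_G+C\log n)\|\bh\|_2-\eta_n^2\|\bh\|_2^2 .
\end{equation}

For $|b|\le1/2$ we have $\min_{x>0}\{\phi(x)+b(x-1)\}=\log(1+b)-b\ge-b^2$. Since $\|\bs\xi\|_\infty\to0$ and $\|\bs\xi\|_2\le C$, taking $b=8\xi_i/c$ yields $\bs\xi^\top\bh\ge-c\Phi/8-C$.

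By \eqref{eq:phi}, $\|\bh\|_2^2\le2M\Phi$. The last term of \eqref{eq:bulk} is therefore $o(1)\Phi$. The term before it has absolute value at most $c\Phi/8+CM\eta_n^2(r_G+\log n)^2$. Since $M\eta_n^2\le n^{-2/5}$, the claim for $F_G$ follows.

For $F_G^\circ$, let $\bu_j^\top$ be the rows of $\bU_G(\bS(\bw))$. Then
\[
\frac{\partial}{\partial w_i}E_G(\bS(\bw))=\frac1{n^2}\sum_j\big\{\bz_{i,\pa(j)}^\top\bS(\bw)_{\pa(j)\pa(j)}^{-1}\bz_{i,\pa(j)}-k_j(\bu_j^\top\bz_i)^2\big\}.
\]
Each summand is $O(M^2\log n)$, by Lemma~\ref{lem:events} and $\bu_j^\top\bS(\bw)\bu_j=1$. Hence
\begin{equation}\label{eq:gradE}
\|\nabla_{\bw}E_G(\bS(\bw))\|_2\le\eta_n\qquad(\bw\in\W).
\end{equation}
As $\W$ is convex, adding $E_G$ changes only the constant $C$ in \eqref{eq:bulk}.
\end{proof}

The last lemma is where the threshold enters. It needs no slack in the inequality $n\ge n^*(G)$. Call $\bw\in(0,\infty)^n$ \emph{normalised} if its truncation $\bw'$, defined by $w_i'=\min(w_i,M)$, lies in $\W$. By continuity, every positive vector has a normalised multiple.

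\begin{lemma}\label{lem:trunc}
Let $\bw$ be normalised. If $n\ge n^*(G)$, then
\[
F_G(\bw)\ge F_G(\bw')-\frac{C}{\log n}\,\Phi(\bw').
\]
The same inequality holds for $F_G^\circ$ without the condition $n\ge n^*(G)$.
\end{lemma}

\begin{proof}
Order the weights so that $w_1\ge\cdots\ge w_n$. Let $b$ be the number exceeding $M$. We may assume $b\ge1$, and clearly $b\le\Phi(\bw')/\phi(M)$. It therefore suffices to show that $F_G(\bw)\ge F_G(\bw')-Cb\log n$.

Put $T=n^{A+2B+2}$, $t_i=\{\log(w_i/T)\}^+$ and $t_{n+1}=0$. Then
\begin{equation}\label{eq:t1}
\sum_i\log w_i\le\sum_i\log w_i'+\sum_it_i+b\log T .
\end{equation}
We claim that
\begin{equation}\label{eq:t2}
\log S(\bw)_{j|\pa(j)}\ge\log S(\bw')_{j|\pa(j)}+t_{k_j+1},\qquad\log\bs\theta^\top\bw\ge\log\bs\theta^\top\bw'+t_1 .
\end{equation}
If $t_{k_j+1}=0$, the first inequality holds because a weighted residual sum of squares increases with the weights. Otherwise, keep only the $k_j+1$ heaviest observations. Parts (ii) and (iii) of Lemma~\ref{lem:events} give
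\[
S(\bw)_{j|\pa(j)}\ge n^{-2B-1}w_{k_j+1}\ge n\,e^{t_{k_j+1}},\qquad S(\bw')_{j|\pa(j)}\le CM\le n .
\]
The second inequality follows in the same way from $\bs\theta^\top\bw\ge n^{-A}w_1$ and $\bs\theta^\top\bw'\le M$.

Combining \eqref{eq:t1} and \eqref{eq:t2}, and summing by parts,
\begin{align*}
F_G(\bw)-F_G(\bw')+Cb\log n&\ge\sum_jt_{k_j+1}+\nu t_1-\frac{p+\nu}n\sum_it_i\\
&=\sum_{m=1}^n(t_m-t_{m+1})\Big\{N_m+\nu-\frac{m(p+\nu)}n\Big\}.
\end{align*}
The expressions in braces are nonnegative when $n\ge n^*(G)$. This proves the first claim.

For the second, note that $w_K'\ge(n-KM)/n\ge1/2$. Hence $w_l\ge e^{t_l}/2$ for $l\le K$. Keeping the $k_j$ heaviest observations, and using the same two parts of Lemma~\ref{lem:events},
\[
\log\det\bS(\bw)_{\pa(j)\pa(j)}\ge\log\det\bS(\bw')_{\pa(j)\pa(j)}+\sum_{l\le k_j}t_l-C\log n .
\]
These terms have coefficient $1/n$ in $F_G^\circ$, so the additional loss over all nodes is at most $C\log n\le Cb\log n$. In the bound for $F_G$, each $t_{k_j+1}$ is now replaced by
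\[
\frac{n-k_j}n\,t_{k_j+1}+\frac1n\sum_{l\le k_j}t_l\ \ge\ \frac1n\sum_it_i .
\]
Since also $t_1\ge n^{-1}\sum_it_i$, the right-hand side of that bound is nonnegative for every $G$.
\end{proof}

We now give the main theorems. The first is the all-or-nothing law. It covers every graph in $\GK$ whose model contains $\Om_0$, and also graphs with moderate misfit.

\begin{theorem}\label{thm:aon}
Assume (A1)--(A3). There is a sequence $\delta_n\to0$ such that, with probability tending to one, the following hold simultaneously for all $G\in\GK$ with $r_G\le n^{1/5}$.
\begin{itemize}
\item[(a)] If $n\ge n^*(G)$, the $t_\nu$ likelihood has a unique global maximiser on $\PG$. It has the form $\alpha_G\Om_G(\widehat\bS_G)$, where
\begin{equation}\label{eq:oracle}
\Big|\frac{\alpha_G}{\bar\omega}-1\Big|\le\delta_n,\qquad\|\widehat\bS_G-\bS\|_{\max}\le\frac{\delta_n}{\sqrt n},\qquad\|\Om_G(\widehat\bS_G)-\Om_G(\bS)\|_F\le n^{-1/5}.
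\end{equation}
In particular, all entries of its Cholesky factor $\bL$ are within $C\delta_nn^{-1/2}$ of the oracle's.
\item[(b)] If $n<n^*(G)$, the likelihood is unbounded on $\PG$, although it has a local maximiser of the form described in (a).
\end{itemize}
\end{theorem}

\begin{proof}
\emph{(i) Localisation.} Let $n\ge n^*(G)$, and let $\bw$ be normalised with $F_G(\bw)\le F_G(\one)$. Lemmas~\ref{lem:bulk} and~\ref{lem:trunc} give $\Phi(\bw')\le C$. Thus $\bw'\in[1/C,C]^n$. Since $M\to\infty$, no weight has been truncated, and by \eqref{eq:phi},
\begin{equation}\label{eq:local}
\bw\in\W\cap[1/C,C]^n,\qquad\|\bw-\one\|_2\le C .
\end{equation}
This set is compact and $F_G$ is scale invariant. Hence a global minimiser exists, and every normalised minimiser satisfies \eqref{eq:local}.

\emph{(ii) Uniqueness.} Let $\bw^0$ and $\bw$ be normalised minimisers. Expand $F_G$ at $\bw^0$, using Lemma~\ref{lem:expand} for its first term and Taylor's theorem for the other two. The linear terms cancel because $\nabla F_G(\bw^0)=\bs0$. Therefore
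\[
0=F_G(\bw)-F_G(\bw^0)\ge\big(C^{-1}-\eta_n^2-C\|\bs\theta\|_2^2\big)\|\bw-\bw^0\|_2^2,
\]
and $\bw=\bw^0$.

\emph{(iii) Comparison with the oracle.} Let $\bw=\one+\bh$ be the minimiser. Put $\widehat\bS_G=\bS(\bw)$ and $\alpha_G=\bar\omega\,\bs\theta^\top\bw$. By Section~\ref{sec:profile}, the maximiser of $\ell$ is $\alpha_G\Om_G(\widehat\bS_G)$. The first bound in \eqref{eq:oracle} holds because $|\bs\theta^\top\bh|\le C\|\bs\theta\|_2$. The third follows from Lemma~\ref{lem:expand} and \eqref{eq:local}.

For the second, put $\Del=\Om_G(\widehat\bS_G)-\Om_0$. The equation $\nabla F_G(\bw)=\bs0$ reads
\begin{equation}\label{eq:stat}
\frac{p+\nu}{n\,w_i}=\frac pn+\zeta_i+\frac{\bz_i^\top\Del\bz_i}n+\frac{\nu\theta_i}{\bs\theta^\top\bw},\qquad i\in[n].
\end{equation}
Apply $\Pi$ to this vector equation. By Lemmas~\ref{lem:bilinear} and~\ref{lem:chol}, the projection of the third term on the right has norm at most $\eta_n\|\Del\|_F\le2\eta_nn^{1/5}\to0$. The last term has norm at most $C\|\bs\theta\|_2\to0$. Also,
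\begin{equation}\label{eq:inv}
1/w_i=1-h_i+h_i^2/w_i,
\end{equation}
so the mean of the $1/w_i$ is $1+O(1/n)$. Consequently,
\[
\Big\|(1/w_i-1)_{i\in[n]}-\frac n{p+\nu}\Pi\bs\zeta\Big\|_2\to0 .
\]
Since $\|\bs\zeta\|_\infty\to0$, this implies $\|\bh\|_\infty\to0$. The vector $(h_i^2/w_i)_i$ then has norm at most $C\|\bh\|_\infty\|\bh\|_2\to0$, and \eqref{eq:inv} gives
\[
\Big\|\bh+\frac n{p+\nu}\Pi\bs\zeta\Big\|_2\to0 .
\]
The last two bounds in Lemma~\ref{lem:events}(i) now yield $\|\bS(\bh)\|_{\max}=o(n^{-1/2})$, as required. The claim about $\bL$ follows because regression coefficients are Lipschitz functions of well-conditioned blocks.

\emph{(iv) Below the threshold.} Unboundedness is Corollary~\ref{cor:threshold}. By Lemma~\ref{lem:bulk} alone, $F_G$ has a minimiser over $\W$, and it satisfies \eqref{eq:local}. This point is in the relative interior of $\W$, so by scale invariance it is a local minimiser on $(0,\infty)^n$. The estimates of step (iii) apply to it unchanged.
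\end{proof}

\begin{remark}
Part (a) includes the case $n=n^*(G)$, where Theorem~\ref{thm:exist} gives boundedness but not attainment. If the scales are i.i.d.\ with mean one, then $\alpha_G\to1$ in probability, whether or not the working value of $\nu$ is correct.
\end{remark}

We turn to structure learning. Let $\mathcal G$ be either $\GK$, or the set of graphs in $\GK$ that are compatible with a given topological ordering of $G_0$. For a fixed $\lambda\ge0$, let $\widehat G$ be any maximiser over $\mathcal G$ of the score
\begin{equation}\label{eq:score}
2\sup_{\PG}\ell-\lambda|G|\log p .
\end{equation}
We measure estimation error by Stein's loss, $\mathcal L(\Om)=\tr(\Om\Sig_0)-\log\det(\Om\Sig_0)-p$.

\begin{theorem}\label{thm:select}
Assume (A1)--(A3), and put $n_K=K(p+\nu)/(K+\nu)$. If $n<n_K$, then almost surely the maximal score is $+\infty$, and the set of maximisers is the nonrandom set $\{G\in\mathcal G:n^*(G)>n\}$. If $n\ge n_K$, the following hold with probability tending to one.
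\begin{itemize}
\item[(a)] Theorem~\ref{thm:aon}(a) applies to $\widehat G$. With $\widehat\bS=\widehat\bS_{\widehat G}$, the graph $\widehat G$ minimises the Gaussian score $n\Psi_G(\widehat\bS)+\lambda|G|\log p$ over $\mathcal G$. For a constant $C_\lambda$ that also depends on $\lambda$,
\[
\mathcal L\big(\Om_{\widehat G}(\widehat\bS)\big)\le C_\lambda\,\frac{p\log p}n .
\]
\item[(b)] Suppose that $\lambda$ is a sufficiently large constant. Suppose also that $|L_{0,jk}|\ge C_0\sqrt{(\log p)/n}$ on every edge of $G_0$, with $C_0$ sufficiently large in terms of $\lambda$. If the ordering is given, then $\widehat G=G_0$. If it is not given and $K=1$, then $\widehat G$ and $G_0$ have the same skeleton.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{(i) The threshold of the class.} The first $m$ nodes of a topological ordering have fewer than $m$ parents, so $N_m\ge m$ for $m\le K$. Since $m/(m+\nu)$ is increasing, $n^*(G)\le n_K$ on $\GK$. Equality holds for the banded DAG with in-degrees $0,1,\ldots,K-1,K,\ldots,K$, and $\mathcal G$ contains such a DAG. Corollary~\ref{cor:threshold} proves the claim for $n<n_K$. From now on let $n\ge n_K$, so that Lemma~\ref{lem:trunc} applies to every graph.

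\emph{(ii) The selected graph has small misfit.} Maximising \eqref{eq:score} is the same as minimising $\inf F_G+\lambda|G|(\log p)/n$. Lemmas~\ref{lem:bulk} and~\ref{lem:trunc} give
\[
\Psi_G(\bS)-C(1+n^{-2/5}r_G^2)\le\inf F_G\le F_G(\one)=\Psi_G(\bS).
\]
Comparing $\widehat G$ with $G_0$, and using $|G_0|\le Kp$, we obtain
\begin{equation}\label{eq:basic}
\Psi_{\widehat G}(\bS)-\Psi_{G_0}(\bS)\le C_\lambda\log n+Cn^{-2/5}r_{\widehat G}^2 .
\end{equation}

Let $\mathcal L_G=\mathcal L(\Om_G(\Sig_0))=\Psi_G(\Sig_0)-\Psi_{G_0}(\Sig_0)$. This is the sum of $\phi$ over the eigenvalues of $\Om_G(\Sig_0)\Sig_0$. These eigenvalues are bounded by Lemma~\ref{lem:chol}, so \eqref{eq:phi} gives $\mathcal L_G\ge r_G^2/C$. A Taylor expansion at each node gives
\begin{align*}
\Psi_G(\bS)-\Psi_{G_0}(\bS)&=\mathcal L_G+\langle\Om_G(\Sig_0)-\Om_0,\ \bS-\Sig_0\rangle+O(p\epsilon_n^2)\\
&\ge\mathcal L_G-Cr_G\sqrt{\log n}-C\log n,
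\end{align*}
because the first matrix in the inner product has at most $s_n$ nonzero entries. Together with \eqref{eq:basic}, this shows that $r_{\widehat G}^2\le C\mathcal L_{\widehat G}\le C_\lambda\log n$. Hence Theorem~\ref{thm:aon}(a) applies to $\widehat G$. In particular, $\|\widehat\bS-\Sig_0\|_{\max}\le C\epsilon_n$, with $C$ free of $\lambda$.

As a function of the rows of $\bU_G$, Stein's loss is $\sum_j(\bu_j^\top\Sig_0\bu_j-2\log u_{jj})$ plus a constant. Each row of $\bU_{\widehat G}(\widehat\bS)$ is within $C\epsilon_n$ of the minimiser of its summand. The loss is therefore at most $\mathcal L_{\widehat G}+Cp\epsilon_n^2$.

Finally, $\widehat G$ and its optimal weights minimise $F_G(\bw)+\lambda|G|(\log p)/n$ jointly, and $F_G(\bw)-\Psi_G(\bS(\bw))$ does not depend on $G$. Thus $\widehat G$ minimises the Gaussian score at $\widehat\bS$. This proves (a).

\emph{(iii) Given ordering.} The rest is the usual Gaussian argument. The Gaussian score separates over the nodes. Fix $j$, let $P_0$ be its true parent set and $P\ne P_0$ a competitor, and put $Q=P\cup P_0$. Since $Q$ consists of predecessors of $j$ and contains $P_0$, the coefficients $\widehat{\bs\beta}$ of the regression of $j$ on $Q$ computed from $\widehat\bS$ are within $C\epsilon_n$ of $(-L_{0,jk})_{k\in Q}$. For $R\subseteq Q$, the Schur complement formula gives $\log\widehat S_{j|R}-\log\widehat S_{j|Q}\asymp\|\widehat{\bs\beta}_{Q\setminus R}\|_2^2$. Hence
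\begin{equation}\label{eq:node}
\log\widehat S_{j|P}-\log\widehat S_{j|P_0}\ge C^{-1}\sum_{k\in P_0\setminus P}L_{0,jk}^2-C\epsilon_n^2 .
\end{equation}
If $P\supset P_0$, the additional penalty is at least $\lambda(\log p)/n$, which exceeds $C\epsilon_n^2$ for large $\lambda$. Otherwise, for large $C_0$, the right-hand side exceeds the largest possible saving in penalty, $K\lambda(\log p)/n$. Thus $P_0$ is selected.

\emph{(iv) Unknown ordering, $K=1$.} The skeletons in $\mathcal G_1$ are the forests. As in \citet{chow1968}, the skeleton of $\widehat G$ is a maximum-weight forest for the weights
\[
-\log(1-\widehat\varrho_{jk}^{\,2})-\lambda(\log p)/n,
\]
where $\widehat\varrho_{jk}$ are the correlations of $\widehat\bS$. These are within $C\epsilon_n$ of the true correlations. A true correlation is zero between components of $G_0$. Within a component it is the product of the edge correlations along the connecting path, each of which is at most $1-1/C$ in absolute value by (A2).

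For large $\lambda$ and $C_0$, true edges therefore have positive weight, and pairs in different components have negative weight. Every other pair is lighter than each edge on its true path. If such a pair belonged to a forest, it could be exchanged for some edge of that path, with a gain in weight. Hence the true skeleton is the unique optimum.
\end{proof}

The final theorem shows that the transition is caused by maximising over the Cholesky parameters. The data below the threshold still contain the necessary information.

\begin{theorem}\label{thm:reml}
Assume (A1)--(A3), with any $c\in(0,\infty)$. With probability tending to one, for all $G\in\GK$ with $r_G\le n^{1/5}$, the restricted estimator exists, is unique, and has the form $\alpha_G\Om_G(\widehat\bS_G)$ with the bounds \eqref{eq:oracle}.

Moreover, let $\widehat G$ minimise $n\inf J_G^\circ+\lambda|G|\log p$ over $\mathcal G$. Then the loss bound in Theorem~\ref{thm:select}(a), and the statement in Theorem~\ref{thm:select}(b) for a given ordering, hold without the condition $n\ge n_K$.
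\end{theorem}

\begin{proof}
Lemmas~\ref{lem:bulk} and~\ref{lem:trunc} hold for $F_G^\circ$ with no threshold condition. They give a minimiser and the localisation \eqref{eq:local}, as before.

On the convex set \eqref{eq:local}, each of the $p$ summands of $nE_G$ is a function of a well-conditioned block of $\bS(\bw)$, with bounded value and bounded first and second derivatives. The second derivative of $E_G(\bS(\bw))$ in a direction $\bh$ is therefore
\[
O(\|\bS(\bh)\|_{\max}^2)=O(\|\bh\|_2^2/n).
\]
This does not affect the uniqueness argument. By \eqref{eq:gradE}, the equation \eqref{eq:stat} acquires an additional vector of norm at most $\eta_n$. This does not affect the comparison with the oracle.

For selection, $|E_G(\bS)|\le C$ changes only the constant in \eqref{eq:basic}. In the comparison of parent sets, $E_G$ contributes $O(1/n)$ at each node, which is absorbed by the term $C\epsilon_n^2$ in \eqref{eq:node}.
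\end{proof}

% ============================================================
\section{Numerical Illustration}\label{sec:num}

Table~\ref{tab:thr} evaluates Corollary~\ref{cor:threshold} at a dimension typical of expression panels. The entries are exact and involve no simulation.

\begin{table}[ht]
\centering
\caption{Smallest sample size at which the likelihood is bounded, for $p=2000$ and data in general position.}
\label{tab:thr}
\begin{tabular}{lrrrr}
\toprule
DAG & Gaussian & $t_4$ & Slash ($\nu=1$) & Laplace\\
\midrule
Five roots, one parent for every other node & 2 & 223 & 334 & 400\\
Chain, or any tree with one root & 2 & 401 & 1001 & 1998\\
Band of width three & 4 & 859 & 1501 & 1998\\
Complete & 2000 & 2000 & 2000 & 2000\\
\bottomrule
\end{tabular}
\end{table}

Two patterns appear. First, the threshold is sensitive to the number of nodes with few parents: the graphs in the first two rows differ by only four edges. Second, light tails are no protection. The Laplace density has a pole at the origin, and a chain then needs almost as many observations as the complete graph.

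All the experiments of \citet{nazari2026} have $n>p$, where every DAG likelihood considered here is bounded, so the transition cannot be seen in them. At their sample size $n=210$, with $\nu=4$, the score \eqref{eq:score} is finite on all of $\GK$ only for $p\le1046$ if $K=1$, and only for $p\le486$ if $K=3$.

% ============================================================
\section{Discussion}\label{sec:disc}

A latent scale shared by all coordinates can raise the sample size required by a sparse DAG likelihood from a constant to a fraction of $p$. For $t_\nu$ errors the likelihood is bounded exactly when
\[
\frac{p+\nu}n\le\min_{1\le m\le k_G}\frac{N_m+\nu}m .
\]
Under (A1)--(A3), throughout this region, not knowing the scales costs nothing to first order in the edge coefficients of a correct model.

\subsection{Methodological contributions}

The count $N(I)$ plays the role for a DAG that the dimension of a subspace plays in the Kent--Tyler theory. The same inequalities that decide boundedness also control the large weights in Lemma~\ref{lem:trunc}, which is why existence and efficiency begin at the same sample size. Resistance to rescaled rows is a separate matter. By Corollary~\ref{cor:break}, one such row can break the maximiser for a DAG with a single root once $p+\nu>n$. Theorem~\ref{thm:reml} gives a concrete reason to integrate over the Cholesky parameters when $p>n$, as Bayesian scores do.

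\subsection{Limitations}

Theorem~\ref{thm:exist} and Corollary~\ref{cor:threshold} cover every DAG and all the error laws listed in Section~\ref{sec:model}. The asymptotic theorems are proved only for the $t_\nu$ working likelihood, with fixed $\nu$, known centre and bounded in-degree. They describe global optimisers and give no algorithmic guarantee. With an unknown ordering, the loss bound holds for every $K$, but exact skeleton recovery is proved only for forests. Finally, an unbounded likelihood does not make the R-DACH posterior improper, since its priors are proper. Theorem~\ref{thm:reml} concerns a marginal mode under a flat prior on $\bL$, and does not analyse the horseshoe posterior.

\subsection{Future directions}

For non-decomposable undirected graphs, \eqref{eq:nstar} gives lower bounds through decomposable subgraphs and upper bounds through decomposable supergraphs. An exact answer may require the rigidity methods of \citet{bernstein2024}. It is also open how fast the in-degree may grow before existence and efficiency separate, and whether the all-or-nothing law holds for the Laplace likelihood.

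% ============================================================
\end{document}
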